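# Greedy Algorithms for Structurally Constrained Problems Converge Faster than 1/T

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy scheme of Tewari, Ravikumar and Dhillon minimizes a smooth convex function over the convex hull of a set of atoms with error $O(1/T)$. We show that replacing its line search by the classical step size $\ell/(t+\ell)$ makes the error $o(1/T)$ on *every* compact set of atoms in $\mathbb R^p$. We need only a form of strong convexity along the optimal face. It holds for least squares and logistic losses with any design matrix, and for almost every linear perturbation of a smooth convex $C^2$ loss. The rate is $O(T^{-2})$ on all polytopes, without strict complementarity. On the trace norm ball it is $O(T^{-2})$ at any rank under strict complementarity, and $O(T^{-4/3})$ under quadratic growth. Lower bounds show that no rule for choosing step sizes improves these exponents.

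## 1 Introduction

Many estimators in high dimensional statistics minimize a convex loss over the convex hull of simple objects, called atoms. A greedy method suits such problems. It keeps one iterate, finds the atom best aligned with the negative gradient, and moves toward it. Tewari, Ravikumar and Dhillon [1] analyzed this Frank–Wolfe scheme [2] for a general atomic set $\mathcal A$. Their main theorem bounds the error after $T$ steps by $8\kappa^2L\|\mathcal A\|^2/T$, where $\kappa$ is the constraint radius, $L$ is the smoothness constant, and $\|\mathcal A\|$ is the largest norm of an atom.

This bound takes no account of the structure of the solution, and [1, Section 7] suggests that restricted strong convexity should lead to faster rates. With line search it does not, because the iterates zigzag when the solution lies inside a proper face [3]. The predetermined step sizes of Dunn and Harshbarger [4] can do better. Faster rates are known for them, under growth conditions, when the solution is interior or the set is uniformly convex. They are also known on polytopes under strict complementarity, which eventually confines the greedy step to the optimal face [5, 6, 7]. Most recently, Pokutta proved an $o(1/T)$ rate under a local form of uniform convexity [8], and when the solution is the only minimizer of the linearized loss [9, Proposition 7.1]. These results leave out, for example, matrix solutions of rank two and degenerate problems on polytopes.

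In this paper we treat arbitrary compact atomic sets and arbitrary optimal faces. The rate is controlled by a modulus $\omega(\eta)$, which measures how far the atoms of an $\eta$-optimal point can be, on average, from the optimal face. This modulus always tends to zero, which gives the rate $o(1/T)$. If $\omega(\eta)=O(\eta^\theta)$ with $\theta\le1/2$, the rate is $O(T^{-1/(1-\theta)})$. For each such $\theta$ we give a planar problem on which no sequence of step sizes does better.

The proof splits the error into a part along the optimal face and a part across it. The first is controlled by the familiar argument for interior solutions [10, 11]. For the second we minimize the loss over the directions of the face, so that zigzagging along the face has no cost. A potential function joins the two estimates and makes it unnecessary for the algorithm ever to identify the face.

Our results have three limitations. They assume global smoothness and a growth condition, neither of which [1] needs. Their constants depend on the instance, as they must [12]. Finally, they concern the greedy scheme itself. Faster rates are available to methods that store an active set [13, 14], compute several singular vectors per step [15], or maintain cutting planes [16].

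## 2 Preliminaries

### 2.1 Atoms, Faces, and Structure

Let $\mathcal A\subset\mathbb R^p$ be compact. After rescaling the atoms we take $\kappa=1$, so the feasible set is $\mathcal K=\operatorname{conv}\mathcal A$. Fix any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. Let $D>0$ be the diameter of $\mathcal K$, so that $D\le2\|\mathcal A\|$. The letter $C$ denotes constants that may change from line to line and never depend on the iteration count.

Each point of $\mathcal K$ lies in the relative interior of exactly one face $F$ [17, Section 18]. We say that $F$ has *order* $q\ge1$ if there is an affine function $\nu$, vanishing on $F$, such that

$$\operatorname{dist}(a,F)^q\le C\,\nu(a)\qquad\text{for all }a\in\mathcal A. \tag{1}$$

This property does not depend on the norm.

### 2.2 Examples

**Example 1. (Finitely many atoms)** This covers sparse vectors, sparse non-negative vectors and permutation matrices. Every face of a polytope is the zero set of an affine function that is non-negative on the polytope. Hence every face has order 1.

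**Example 2. (Group sparse matrices)** The atoms are $e_ju^\top$ with $\|u\|_2=1$. Consider a boundary point whose non-zero rows, indexed by $J$, have directions $u_j$. Its face is $F=\operatorname{conv}\{e_ju_j^\top:j\in J\}$. The function $\nu(X)=1-\sum_{j\in J}\langle e_ju_j^\top,X\rangle$ satisfies $\operatorname{dist}(a,F)^2\le2\nu(a)$ in Frobenius norm, so $F$ has order 2.

**Example 3. (Low rank matrices)** The atoms are $uv^\top$ with $\|u\|_2=\|v\|_2=1$. For a boundary point with compact SVD $U\Sigma V^\top$, take

$$F=\{USV^\top:S\succeq0,\ \operatorname{tr}S=1\},\qquad \nu(X)=1-\langle UV^\top,X\rangle .$$

Suppose $\nu=\nu(uv^\top)<1$, and put $z=V^\top v/\|V^\top v\|_2$. Both $\langle u,Uz\rangle$ and $\langle v,Vz\rangle$ are at least $1-\nu$, so $\|uv^\top-Uzz^\top V^\top\|_F\le2\sqrt{2\nu}$. If $\nu\ge1$, the same bound on the distance to $F$ is trivial. Thus $F$ has order 2.

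**Example 4. (Low rank tensors)** Here we use only that the rank-one tensors of unit norm form a compact semialgebraic set.

## 3 Problem Setup

We study the problem

$$f^\star=\min_{x\in\mathcal K}f(x),$$

and write $\delta(x)=f(x)-f^\star$. Choose $x^\circ$ in the relative interior of the solution set $X^\star$. The *optimal face* $F$ is the face that has $x^\circ$ in its relative interior. It contains $X^\star$.

Let $\mathcal V=\operatorname{span}(F-x^\circ)$. Choose $\rho>0$ such that $x^\circ+v\in F$ whenever $v\in\mathcal V$ and $\|v\|\le\rho$. By optimality, $\nabla f(x^\circ)$ vanishes on $\mathcal V$.

### 3.1 Smoothness and Restricted Strong Convexity

Throughout, $f:\mathbb R^p\to\mathbb R$ is convex, differentiable and $L$-smooth, with $L>0$:

$$f(x+z)\le f(x)+\langle\nabla f(x),z\rangle+\tfrac L2\|z\|^2\qquad\text{for all }x,z. \tag{2}$$

We use the following functions:

$$\bar f(x)=\inf_{v\in\mathcal V}f(x+v),\qquad r(x)=\sqrt{2\big(f(x)-\bar f(x)\big)/L},$$

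$$\sigma(x)=\max_{v\in\mathcal V,\ \|v\|\le1}\langle\nabla f(x),v\rangle,\qquad \varphi(x)=\delta(x)-\langle\nabla f(x^\circ),x-x^\circ\rangle .$$

Convexity gives $\bar f(x)\ge f^\star+\langle\nabla f(x^\circ),x-x^\circ\rangle$. Hence $\bar f$ is finite and $\bar f(x^\circ)=f^\star$. It is also convex and invariant under translation by $\mathcal V$. Moreover $\varphi\ge0$ everywhere, and $\varphi\le\delta$ on $\mathcal K$.

**Lemma 1.** *The function $\bar f$ is differentiable and satisfies (2). The functions $r$ and $\sqrt{2\varphi/L}$ are 1-Lipschitz, and*

$$\|\nabla f-\nabla\bar f\|_*\le Lr,\qquad \sigma\le\sqrt{2L\varphi}.$$

**Definition 1.** *The problem satisfies restricted strong convexity along the optimal face (RSC) if there are $\mu,\eta_0>0$ such that*

$$f(x)-\bar f(x)\le\frac{\sigma(x)^2}{2\mu}\qquad\text{for all }x\in\mathcal K\text{ with }\delta(x)\le\eta_0 .$$

This Polyak–Łojasiewicz inequality involves only directions in $\mathcal V$. It allows multiple solutions, and in the usual applications it holds automatically.

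**Proposition 1.** *RSC holds for every compact $\mathcal A$ in each of the following cases.*

1. *$F$ is a single point.*
2. *$f(x)=g(\Phi x)+\langle b,x\rangle$, where $\Phi$ is any matrix and $g$ is differentiable and strongly convex on bounded sets.*
3. *$f$ is $C^2$, the solution is unique, and $\nabla^2f(x^\circ)$ is positive definite on $\mathcal V$.*

*Furthermore, fix any $f$. For Lebesgue almost every $b$, the problem with loss $f-\langle b,\cdot\rangle$ satisfies*

$$\delta(x)\ge\tfrac{\mu'}2\|x-x^\circ\|^2\quad\text{on }\mathcal K,\text{ for some }\mu'>0 . \tag{3}$$

*If $f$ is $C^2$, these perturbed problems fall under case 3.*

We call the losses in case 2 *generalized linear*. They include all convex quadratics, the logistic loss, and all smooth strongly convex functions.

### 3.2 Distance to the Optimal Face

**Definition 2.** *For $\eta>0$, let*

$$\omega(\eta)=\sup\Big\{\sum_iw_i\operatorname{dist}(a_i,F)\ :\ \delta\Big(\sum_iw_ia_i\Big)\le\eta\Big\},$$

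*where the supremum is over finite convex combinations of atoms.*

**Proposition 2.**

1. *We always have $\omega(\eta)\to0$ as $\eta\to0$.*
2. *If (1) holds and $\nu\le C\delta^\gamma$ on $\mathcal K$, then $\omega(\eta)=O(\eta^{\gamma/q})$.*
3. *If $\mathcal A$ is semialgebraic and $f$ is real analytic, then $\omega(\eta)=O(\eta^\theta)$ for some $\theta\in(0,1/2]$.*

Lemma 1 and both propositions are proved in the appendix.

## 4 Greedy Algorithm and Analysis

The following algorithm differs from that of [1] only in line 4.

**Algorithm 1** Greedy algorithm with predetermined steps, for a fixed $\ell\ge2$

1: $x_0\leftarrow$ any atom
2: **for** $t=0,1,2,\dots$ **do**
3: $\quad a_t\leftarrow\operatorname{argmin}_{a\in\mathcal A}\langle\nabla f(x_t),a\rangle$
4: $\quad\alpha_t\leftarrow\ell/(t+\ell)$
5: $\quad x_{t+1}\leftarrow x_t+\alpha_t(a_t-x_t)$
6: **end for**

Ties may be broken arbitrarily. We write $\delta_t=\delta(x_t)$.

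**Theorem 1.** *For all $T\ge1$ we have $\delta_T\le\ell LD^2/(T+\ell-1)$. If RSC holds, then in addition:*

*(a) For every compact $\mathcal A$, we have $T\delta_T\to0$.*

*(b) If $\omega(\eta)\le C_\omega\eta^\theta$ for all $\eta>0$ and some $\theta\in(0,1/2]$, then*

$$\delta_T=O\big(T^{-1/(1-\theta)}\big),$$

*except that for $\theta=1/2$ and $\ell=2$ the bound is $O(T^{-2}\log^2T)$. The constant depends only on $\ell,L,D,\rho,\mu,\eta_0,C_\omega$ and $\theta$.*

The first inequality is classical [4, 12], and for $\ell=2$ it recovers the bound of [1]. Parts (a) and (b) rest on the next lemma, which does not assume RSC. Define

$$d_t=\operatorname{dist}(a_t,F),\qquad m_0=\operatorname{dist}(x_0,F),\qquad m_{t+1}=(1-\alpha_t)m_t+\alpha_td_t .$$

Thus $m_t$ is the mean distance to $F$ of the atoms that make up $x_t$. In particular,

$$\operatorname{dist}(x_t,F)\le m_t\le\min\{D,\omega(\delta_t)\},$$

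where we set $\omega(0)=0$.

**Lemma 2.** *Let $1\le t_0\le T$ and $c\ge D$. Suppose that for all $t_0\le t<T$,*

$$r(x_t)\ge c\alpha_t\quad\Longrightarrow\quad\sigma(x_t)\ge\frac{LD^2\alpha_t}{2\rho}. \tag{4}$$

*Then, with $C_\ell$ depending only on $\ell$,*

$$\delta_T\le C_\ell\left[\frac{t_0^2\delta_{t_0}+Lc^2}{T^2}+Lc\left(\frac{m_T}{T}+\frac1{T^\ell}\sum_{t=1}^{T-1}t^{\ell-2}m_t\right)\right]. \tag{5}$$

*Proof.* Translate so that $x^\circ=0$ and $f^\star=0$. Then $F\subset\mathcal V$.

*Step 1: progress in $f$.* The ball of radius $\rho$ in $\mathcal V$ is feasible, so $\langle\nabla f(x_t),a_t\rangle\le-\rho\sigma(x_t)$. Convexity gives $\langle\nabla f(x_t),x_t\rangle\ge\delta_t$. By (2), for every $t\ge0$,

$$\delta_{t+1}\le(1-\alpha_t)\delta_t-\alpha_t\rho\,\sigma(x_t)+\tfrac12LD^2\alpha_t^2 . \tag{6}$$

*Step 2: progress in $\bar f$.* Let $b,y\in F$ be nearest points to $a_t$ and $x_t$, respectively. Since $b-y\in\mathcal V$,

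$$\bar f(x_{t+1})=\bar f\big(x_t+\alpha_t[(a_t-b)-(x_t-y)]\big).$$

The bracket has squared norm at most $(d_t+m_t)^2\le2D(d_t+m_t)$. The greedy choice gives $\langle\nabla f(x_t),a_t-b\rangle\le0$, so Lemma 1 yields

$$\langle\nabla\bar f(x_t),a_t-b\rangle\le Lr(x_t)d_t .$$

Since $\nabla\bar f$ vanishes on $\mathcal V$ and $\bar f(0)=0$, we also have

$$\langle\nabla\bar f(x_t),x_t-y\rangle=\langle\nabla\bar f(x_t),x_t\rangle\ge\bar f(x_t).$$

Smoothness of $\bar f$ now gives

$$\bar f(x_{t+1})\le(1-\alpha_t)\bar f(x_t)+L\alpha_tr(x_t)d_t+LD\alpha_t^2(d_t+m_t). \tag{7}$$

*Step 3: a potential.* For $t\ge1$ put

$$\Psi_t=\max\big\{\bar f(x_t),\ \delta_t-2Lc^2\alpha_{t-1}^2\big\}.$$

Since $\delta_t-\bar f(x_t)=Lr(x_t)^2/2$, the second entry attains the maximum exactly when $r(x_t)\ge2c\alpha_{t-1}$. With $K=4Lc$, we claim that

$$\Psi_{t+1}\le(1-\alpha_t)\Psi_t+K\alpha_t^2(d_t+m_t)\qquad(t_0\le t<T). \tag{8}$$

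Lemma 1 gives $|r(x_{t+1})-r(x_t)|\le D\alpha_t\le c\alpha_t$. There are two cases.

Suppose first that $r(x_{t+1})\ge2c\alpha_t$. Then $r(x_t)\ge c\alpha_t$, so (4) and (6) give $\delta_{t+1}\le(1-\alpha_t)\delta_t$. For $\ell\ge2$ we have $t(t+\ell)\le(t+\ell-1)^2$, which says that $(1-\alpha_t)\alpha_{t-1}^2\le\alpha_t^2$. Therefore

$$\Psi_{t+1}=\delta_{t+1}-2Lc^2\alpha_t^2\le(1-\alpha_t)\big(\delta_t-2Lc^2\alpha_{t-1}^2\big)\le(1-\alpha_t)\Psi_t .$$

Suppose instead that $r(x_{t+1})<2c\alpha_t$. Then $\Psi_{t+1}=\bar f(x_{t+1})$ and $r(x_t)\le3c\alpha_t$, so (8) follows from (7).

*Step 4: summation.* Let $Z_t=\Psi_t-K\alpha_{t-1}m_t$. When we combine (8) with the recursion for $m_t$, the terms in $d_t$ cancel:

$$
\begin{aligned}
Z_{t+1}&\le(1-\alpha_t)Z_t+Km_t\big[\alpha_t^2+(1-\alpha_t)(\alpha_{t-1}-\alpha_t)\big]\\
&\le(1-\alpha_t)Z_t+2K\alpha_t^2m_t .
\end{aligned}
$$

The last line uses $(1-\alpha_t)(\alpha_{t-1}-\alpha_t)\le\ell/(t+\ell)^2\le\alpha_t^2$. We unroll this recursion from $Z_{t_0}\le\delta_{t_0}$, using

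$$\prod_{j=t}^{T-1}(1-\alpha_j)\le\Big(\frac{t+\ell}{T+\ell}\Big)^\ell\le(1+\ell)^\ell\Big(\frac tT\Big)^\ell\qquad(1\le t\le T).$$

The result is

$$Z_T\le C_\ell\Big[(t_0/T)^\ell\delta_{t_0}+KT^{-\ell}\sum_{t=1}^{T-1}t^{\ell-2}m_t\Big].$$

Finally, $\delta_T\le Z_T+K\alpha_{T-1}m_T+2Lc^2\alpha_{T-1}^2$ and $\alpha_{T-1}\le\ell/T$. This proves (5). $\square$

*Proof of Theorem 1.* Inequality (6) gives $\delta_1\le LD^2/2$. For $t\ge1$ and $\ell\ge2$ we have $(1-\alpha_t)\alpha_{t-1}+\alpha_t^2/2\le\alpha_t$. Induction then gives $\delta_{t+1}\le LD^2\alpha_t$, which is the first claim.

Now assume RSC and take $t_0=\lceil\ell LD^2/\eta_0\rceil$. For $t\ge t_0$ we have $\delta_t\le\eta_0$, and hence $\sigma(x_t)\ge\sqrt{\mu L}\,r(x_t)$. So (4) holds with

$$c=\max\Big\{D,\ \sqrt{L/\mu}\;\frac{D^2}{2\rho}\Big\}.$$

For (a), Proposition 2 gives $m_t\le\omega(\delta_t)\to0$. Consequently $T^{1-\ell}\sum_{t<T}t^{\ell-2}m_t\to0$. Multiplying (5) by $T$ shows that $T\delta_T\to0$.

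For (b), put $\beta=1/(1-\theta)\le2$ and $B=\max_{1\le t\le T}t^\beta\delta_t$. Since $\beta\theta=\beta-1$, we have $m_t\le C_\omega B^\theta t^{1-\beta}$ for $1\le t\le T$. Apply (5) at every horizon between $t_0$ and $T$, and use the first claim at earlier times.

If $\ell>\beta$, then $\sum_{t<n}t^{\ell-1-\beta}\le Cn^{\ell-\beta}$, and we obtain $B\le C(1+B^\theta)$. Thus $B$ is bounded independently of $T$. If $\ell=\beta=2$, we obtain $B\le C(1+\sqrt B\log(eT))$, so $B=O(\log^2T)$. $\square$

**Remark 1.** The algorithm does not use the norm, the face, or the modulus. A single choice such as $\ell=4$ attains all the rates at once.

**Remark 2.** Dropping the line search is necessary. Take the atoms $(\pm1,0)$ and $(0,1)$, the loss $f=\frac12\|x\|_2^2$, and $x_0=(0,1)$. Write $s_t=\|x_t\|_2^2$. Exact line search makes $x_t$ orthogonal to $x_t-a_{t-1}$, so for $t\ge1$ the first coordinate of $x_t$ has magnitude $s_t$. Computing the distance from the origin to the next segment gives $1/s_{t+1}=1/s_t+4/(1-s_t)$. Hence $\delta_T\sim1/(8T)$, an instance of the zigzagging studied in [3].

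When $\theta=1/2$, quadratic growth can replace RSC. The proof is in the appendix.

**Theorem 2.** *If (3) holds, $\omega(\eta)=O(\sqrt\eta)$ and $\ell>2$, then $\delta_T=O(T^{-2})$.*

We next show that no other choice in line 4 improves Theorem 1. For $q\ge1$, let $\mathcal K_q\subset\mathbb R^2$ be the sum of a segment and a shifted $\ell_q$ disc:

$$\mathcal K_q=\{(u,h):0\le h\le2,\ |u|\le1+\psi(h)\},\qquad\psi(h)=(1-|1-h|^q)^{1/q}.$$

**Theorem 3.** *Let $\theta\in(0,1/2]$ and $q=1/(2\theta)$. Let $\mathcal A$ be the set of extreme points of $\mathcal K_q$, and let $f=\frac12\|x\|_2^2$. Then RSC holds and $\omega(\eta)=O(\eta^\theta)$. There is $c_\theta>0$ such that, for every $T\ge1$, every initial atom, and every choice of $\alpha_0,\dots,\alpha_{T-1}\in[0,1]$ in line 4,*

$$\delta_T\ge c_\theta\,T^{-1/(1-\theta)} .$$

*Proof.* The solution is the origin and $F=[-1,1]\times\{0\}$. Since $\psi(h)\le(qh)^{1/q}$, inequality (1) holds with $\nu(u,h)=h$, and $\nu\le\sqrt{2\delta}$. Propositions 1 and 2 give the first two claims.

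Put $a_{-1}=x_0$ and write $a_t=(u_t,h_t)$. Every atom has $1\le|u_t|\le2$. Expand $x_T=\sum_{t=-1}^{T-1}w_ta_t$ with the convex weights produced by the algorithm, and define

$$(U_t,H_t)=\sum_{j<t}w_ja_j,\qquad R=\|x_T\|_2 .$$

This partial sum is zero for $t=-1$ and is a non-negative multiple of $x_t$ for $t\ge0$. Hence $a_t$ minimizes $\langle(U_t,H_t),\cdot\rangle$ over $\mathcal K_q$. Also $0\le H_t\le\sum_jw_jh_j\le R$.

Suppose $h_t<1/2$. Comparing $a_t$ with slightly higher boundary points gives $|U_t|\psi'(h_t+)\le H_t$. On $(0,1/2)$ we have $\psi'(h)\ge2^{1-q}(qh)^{1/q-1}$. Therefore, with the convention $0^0=1$,

$$|U_t|\le CR\,h_t^{1-1/q}. \tag{9}$$

The indices with $h_t\ge1/2$ have total weight at most $2R$, so together they move $U$ by at most $4R$. From any such index, go forward to the first index $j$ with $h_j<1/2$, or to $j=T$ if there is none. There $|U_j|\le CR$, and so $|U_t|\le(C+4)R$. After enlarging $C$, inequality (9) thus holds at every index. Jensen's inequality gives

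$$\sum_tw_t|U_t|\le CR^{2-1/q}.$$

On the other hand, summing the identities $U_{t+1}^2-U_t^2=2w_tu_tU_t+w_t^2u_t^2$ gives

$$\frac1{T+1}\le\sum_tw_t^2\le U_T^2+4\sum_tw_t|U_t|\le R^2+CR^{2-1/q}.$$

Since $R\le3$, the right side is at most $CR^{2-1/q}=C(2\delta_T)^{1-\theta}$. $\square$

**Remark 3.** Letting $\theta\to0$ shows that $o(1/T)$ in Theorem 1(a) cannot be replaced by any fixed better power of $T$. For $\theta=1/2$ the set is a hexagon. So even for strongly convex losses on polytopes, $T^{-2}$ is the best rate that a step size rule can guarantee. This settles, for the greedy scheme on polytopes, the question about faster rates raised in [1].

## 5 Special Cases

We now apply the theorems to the examples of Section 2.2. We take $\ell>2$ and, unless stated otherwise, a generalized linear loss. If $F=\mathcal K$, then $\omega=0$ and the rate is $O(T^{-2})$, so we assume that $F$ is a proper face.

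**Polytopes.** For some $\mu_0>0$ and all $x\in\mathcal K$,

$$\delta(x)\ge\langle\nabla f(x^\circ),x-x^\circ\rangle+\tfrac{\mu_0}2\|\Phi(x-x^\circ)\|_2^2 .$$

Both terms are non-negative, and $X^\star$ is the polyhedron on which both vanish. Hoffman's theorem [18] bounds the distance to a non-empty polyhedron by a constant times the violation of its constraints. As is standard, this gives $\operatorname{dist}(x,X^\star)\le C\sqrt{\delta(x)}$, and hence $\nu\le C\sqrt\delta$. By Example 1 we can take $\theta=1/2$. Thus $\delta_T=O(T^{-2})$ for sparse vectors, the simplex and permutation matrices, with no assumption of uniqueness or strict complementarity.

Theorem 2 gives the same rate for any smooth convex loss that satisfies (3). By Proposition 1, this includes almost every linear perturbation of every smooth convex loss.

**Sparse vectors.** The constant need not depend on the dimension. Let $f=\frac12\|y-\Phi x\|_2^2$, where the columns of $\Phi$ have Euclidean norm at most one. Suppose $\|x^\circ\|_1=1$ and $x^\circ$ has support $J$. Assume the usual compatibility condition, for some $\lambda>0$:

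$$\|\Phi z\|_2^2\ge\lambda\|z_J\|_1^2\qquad\text{whenever }\|z_{J^c}\|_1\le\|z_J\|_1 .$$

In the $\ell_1$ norm we can take $L=1$, $D=2$, $\mu=\lambda$, $t_0=1$ and $\rho=\min_{j\in J}|x_j^\circ|$. The function $\nu(x)=1-\langle\operatorname{sign}x^\circ,x\rangle$ satisfies $\operatorname{dist}(a,F)\le2\nu(a)$ and $\nu\le\sqrt{2\delta/\lambda}$. The proof of Theorem 1 then gives $B\le C_\ell(c^2+c\sqrt{B/\lambda})$ with $c=2/(\rho\sqrt\lambda)$. Therefore

$$\delta_T\le\frac{C_\ell}{\lambda^2\rho^2T^2}.$$

**Group sparse matrices.** Suppose $\nabla f(x^\circ)\ne0$. The function $\nu'(x)=\langle\nabla f(x^\circ),x-x^\circ\rangle$ exposes a polytope $F'\supseteq F$, with one vertex for each row of $\nabla f(x^\circ)$ of maximal norm. For an atom in such a row, $\nu'$ is proportional to its squared distance from that vertex. On all other atoms, $\nu'$ is bounded away from zero. Hence $\operatorname{dist}(a,F')^2\le C\nu'(a)$, and $\nu'\le\delta$.

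Take an $\eta$-optimal combination and move each of its atoms to a nearest point of $F'$. The mean displacement is $O(\sqrt\eta)$. The new combination is $O(\eta)$-optimal, because $\sqrt\varphi$ is Lipschitz and $\delta=\varphi$ on $F'$. The polytope bound, applied to $F'$, now gives $\omega(\eta)=O(\sqrt\eta)$. So $\delta_T=O(T^{-2})$, again without strict complementarity.

**Low rank matrices.** In the notation of Example 3, optimality gives

$$-\nabla f(x^\circ)=\lambda UV^\top+W,\qquad U^\top W=0,\quad WV=0,\quad\lambda':=\|W\|_{\mathrm{op}}\le\lambda .$$

Strict complementarity means that $\lambda'<\lambda$. Since $\|\lambda'UV^\top+W\|_{\mathrm{op}}\le\lambda'$, every feasible $X$ satisfies

$$\delta(X)\ge\lambda-\langle\lambda UV^\top+W,X\rangle\ge(\lambda-\lambda')\,\nu(X).$$

Strict complementarity thus gives $\theta=1/2$ and $\delta_T=O(T^{-2})$ *at every rank*. To our knowledge, faster rates for the plain greedy scheme at boundary solutions were previously known only at rank one [19].

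Without strict complementarity, suppose that $\nu\le C\sqrt\delta$. This follows from quadratic growth, $\operatorname{dist}(X,X^\star)^2\le C\delta(X)$. Then $\theta=1/4$ and

$$\delta_T=O(T^{-4/3}).$$

By Example 2, the same holds for group sparse matrices. The exponent $4/3$ also appears in [14], for a randomized method that modifies the greedy step.

Under the condition $\nu\le C\sqrt\delta$, the exponent $4/3$ is exact on the trace norm ball. Let

$$P=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad Q=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad M_1=P\otimes I+I\otimes P,\quad M_2=I\otimes Q .$$

On $4\times4$ matrices, define $G(X)=(\langle M_1,X\rangle,\,1+\langle M_2,X\rangle)$ and $f=\frac12\|G\|_2^2$. The matrix $-M_2/4$ is a solution of full rank, so $\nu(X)=1+\langle M_2,X\rangle\le\sqrt{2\delta(X)}$.

Since $\|y_1M_1+y_2M_2\|_{\mathrm{op}}=|y_1|+\|y\|_2$, the map $G$ sends the trace norm ball onto $\mathcal K_2$. It also sends greedy steps to greedy steps. Choose the initial atom, and break ties, among atoms that map to extreme points. Theorem 3 then gives $\delta_T=\Omega(T^{-4/3})$ for all step sizes.

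**Low rank tensors.** For least squares or logistic loss, Proposition 2(3) gives $\delta_T=O(T^{-1-\gamma})$ for some $\gamma>0$ that depends on the instance. The same is true for every compact semialgebraic set of atoms. This counts exact greedy steps, which remain hard to compute for tensors.

## 6 Extension to Infinite Dimensional Banach Spaces

Lemmas 1 and 2 make no use of the ambient dimension. It is enough for the solution to have finite dimensional structure.

**Theorem 4.** *Let $\mathcal A$ be a norm-compact subset of a Banach space, and let $\mathcal K$ be its closed convex hull. Let $f$ be convex and Fréchet differentiable, and suppose it satisfies (2). If $X^\star$ lies in a finite dimensional face of $\mathcal K$, then Theorem 1 holds as stated.*

For example, $f(x)=\frac12\|x-y\|^2$ on a Hilbert space satisfies RSC with $\mu=1$. Greedy approximation of $y$ therefore has excess error $o(1/T)$ whenever the best approximation lies in a finite dimensional face. If also $\operatorname{dist}(a,F)^2\le C\langle x^\circ-y,a-x^\circ\rangle$ for all atoms, the excess error is $O(T^{-2})$ for $\ell>2$.

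Some restriction is needed in infinite dimensions, where a single weakly compact set can force an error of order $1/T$ at every iteration [9, Theorem 7.3].

## 7 Future Work

We do not know whether Theorem 1(a) holds for every smooth convex loss. The obstacle is the term $L\alpha_tr(x_t)d_t$ in (7), which we cannot control when $f$ is nearly flat along the optimal face. It would also be useful to replace the radius $\rho$ by a measure of approximate sparsity, and to allow the inexact greedy steps that tensor problems require.

## Appendix

### A Proofs

*Proof of Lemma 1.* Applying (2) twice at the point $y+\tau z$ gives, for $\tau\in[0,1]$,

$$\tau f(y+z)+(1-\tau)f(y)\le f(y+\tau z)+\tfrac L2\tau(1-\tau)\|z\|^2 .$$

Replace $y$ by $y+v$ and take the infimum over $v\in\mathcal V$. This proves the same inequality for $\bar f$. The convex function $\bar f$ is continuous, since $\bar f\le f$. The case $\tau=1/2$ bounds its symmetric second differences by $O(\|z\|^2)$, so it is differentiable. Dividing by $\tau$ and letting $\tau\to0$ gives (2) for $\bar f$.

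Now let $k$ be either $f-\bar f$ or $\varphi$. Each is $f$ minus a differentiable convex function, so $k$ satisfies (2). Since $k\ge0$, minimizing the right side of (2) over $z$ gives $\|\nabla k\|_*\le\sqrt{2Lk}$. Substituting this back into (2) gives

$$k(x+z)\le\tfrac L2\big(\sqrt{2k(x)/L}+\|z\|\big)^2,$$

which is the Lipschitz claim. Finally, $\nabla f$ and $\nabla\varphi$ agree on $\mathcal V$, so $\sigma\le\|\nabla\varphi\|_*$. $\square$

*Proof of Proposition 1.* In case 1 we have $\bar f=f$.

Put $|v|=\|\Phi v\|_2$ in case 2 and $|v|=\|v\|_2$ in case 3. In both cases there are $\mu_0,r_0,\eta_0>0$ such that

$$f(x+v)-f(x)-\langle\nabla f(x),v\rangle\ge\tfrac{\mu_0}2|v|^2$$

whenever $x\in\mathcal K$, $\delta(x)\le\eta_0$, $v\in\mathcal V$ and $|v|\le r_0$. In case 3 this uses that the sublevel sets in $\mathcal K$ shrink to $x^\circ$. By convexity, the left side is at least $\mu_0r_0|v|/2$ when $|v|\ge r_0$.

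If $v\in\mathcal V$ and $|v|=0$, then $\langle\nabla f(x),v\rangle=\langle\nabla f(x^\circ),v\rangle=0$. Hence $|\langle\nabla f(x),v\rangle|\le C_0\sigma(x)|v|$ on $\mathcal V$, with $C_0$ independent of $x$. By Lemma 1 we may shrink $\eta_0$ so that $C_0\sigma(x)\le\mu_0r_0/2$. Then

$$f(x)-f(x+v)\le\frac{C_0^2\sigma(x)^2}{2\mu_0}\qquad\text{for all }v\in\mathcal V,$$

which is RSC.

The last claim is a standard consequence of Alexandrov's theorem, which says that a finite convex function on $\mathbb R^p$ has a second order expansion almost everywhere [20, Section 6.4]. Apply it to the Lipschitz convex function $k(b)=\max_{x\in\mathcal K}\{\langle b,x\rangle-f(x)\}$. For almost every $b$, with $x^\circ=\nabla k(b)$, there is $C>0$ such that

$$k(b+z)\le k(b)+\langle z,x^\circ\rangle+C\|z\|_2^2\qquad\text{for all }z.$$

For $x\in\mathcal K$ it follows that

$$f(x)-\langle b,x\rangle+k(b)\ge\langle z,x-x^\circ\rangle-C\|z\|_2^2 .$$

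Maximizing over $z$ gives (3). If $f$ is $C^2$, restricting (3) to $F$ shows that the Hessian at $x^\circ$ is positive definite on $\mathcal V$. $\square$

*Proof of Proposition 2.* All norms on $\mathbb R^p$ are equivalent, so we use the Euclidean one. The set

$$\widehat{\mathcal K}=\operatorname{conv}\{(a,\operatorname{dist}(a,F)):a\in\mathcal A\}$$

is compact, and $\omega(\eta)=\max\{m:(x,m)\in\widehat{\mathcal K},\ \delta(x)\le\eta\}$. If $(x,m)\in\widehat{\mathcal K}$ and $\delta(x)=0$, then $x\in F$. Since $F$ is a face, every atom with positive weight in a representation of $x$ lies in $F$, so $m=0$. Compactness now gives part 1.

Part 2 follows from Jensen's inequality. For $x=\sum_iw_ia_i$,

$$\sum_iw_i\operatorname{dist}(a_i,F)\le\Big(C\sum_iw_i\nu(a_i)\Big)^{1/q}=(C\nu(x))^{1/q}.$$

For part 3, the sets $\mathcal K$, $F=\mathcal K\cap\operatorname{aff}F$ and $\widehat{\mathcal K}$ are semialgebraic, by the theorems of Carathéodory and Tarski–Seidenberg. We use the Łojasiewicz inequality [21, Theorem 6.4]. It states that if $k_1,k_2$ are continuous subanalytic functions on a compact subanalytic set and $k_2$ vanishes wherever $k_1$ does, then $|k_2|\le C|k_1|^\theta$ for some $\theta>0$. Apply it on $\widehat{\mathcal K}$ with $k_1=\delta(x)$ and $k_2=m$. Since $\delta$ is bounded there, we may decrease $\theta$ to be at most $1/2$. $\square$

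*Proof of Theorem 2.* Translate so that $x^\circ=0$ and $f^\star=0$. Let $x\in\mathcal K$, and let $v\in\mathcal V$ satisfy $f(x+v)\le f(x)$. Then $\varphi(x+v)\le\delta(x)$, and (3) gives $\|x\|\le C\sqrt{\delta(x)}$. Since $\sqrt\varphi$ is Lipschitz,

$$f(v)=\varphi(v)\le C\delta(x).$$

On the other hand, (3) and convexity give $f(v)\ge\frac{\mu'}2\min\{\|v\|,\rho\}^2$. So $\|v\|\le C\sqrt{\delta(x)}$ once $\delta(x)$ is below a fixed threshold. By convexity $f(x)-f(x+v)\le\sigma(x)\|v\|$, and therefore

$$r(x)^2\le C\sigma(x)\sqrt{\delta(x)} .$$

This applies to $x_t$ for all $t$ beyond a fixed $t_0$.

Put $B=\max\{1,\max_{1\le t\le T}t^2\delta_t\}$. If $t_0\le t<T$ and $\sigma(x_t)<LD^2\alpha_t/(2\rho)$, the last display gives $r(x_t)^2\le C\alpha_t^2\sqrt B$. Hence (4) holds with $c=C'B^{1/4}$ for a large enough constant $C'$. Also $m_t\le C\sqrt B/t$. Applying (5) at every horizon between $t_0$ and $T$ gives

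$$B\le C(1+B^{1/2}+B^{3/4}).$$

Thus $B$ is bounded independently of $T$. $\square$

*Proof of Theorem 4.* The set $\mathcal K$ is compact by Mazur's theorem. We define $x^\circ$, $F$, $\mathcal V$ and $\rho$ inside the given finite dimensional face, so $F$ is a closed face of $\mathcal K$. The proofs of Lemma 1, Lemma 2 and Theorem 1 then apply unchanged, provided that $\omega(\eta)\to0$.

To check this, let $P_n$ be finitely supported probability measures on $\mathcal A$ whose barycenters $y_n$ satisfy $\delta(y_n)\to0$. Every subsequence has a further subsequence along which $P_n$ converges weakly to some $P$ and $y_n$ converges in norm. The limit $y$ is the barycenter of $P$, and $y\in X^\star\subseteq F$.

Suppose a closed ball disjoint from $F$ had positive $P$-measure. The barycenter of $P$ conditioned on this ball would lie in the ball. It would also enter a convex decomposition of $y$ in $\mathcal K$ with positive weight, which contradicts the fact that $F$ is a face. Hence $P$ is supported on $F$, and $\int\operatorname{dist}(a,F)\,dP_n(a)\to0$. $\square$
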